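# Matrix Scaling, Truncation, and 3-Connectivity: Rigidity Conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

M. H. Schneider proved that whenever lower and upper bounds admit a balanced matrix with the pattern of $A$, some diagonal similarity of $A$ becomes balanced when truncated to the bounds. We ask which other sets of matrices behave in this way, and we give four results. First, for arbitrary linear constraints we characterize the *truncation families*, that is, the sets with the existence and uniqueness properties of truncated scaling. Second, for a connected totally unimodular constraint matrix of rank at least two, we show that every truncation family is a family of scalings, up to an increasing change of each entry, if and only if the matrix is 3-connected. No regularity of the family is assumed. Third, for an arbitrary connected constraint matrix of rank at least two, we show that the same conclusion holds for all smooth families if and only if the matrix is 3-connected and projectively unique. Fourth, we apply these results to similarity, equivalence, and symmetric scaling.

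## 1. INTRODUCTION

A square matrix is *balanced* if each row sum equals the corresponding column sum. Given bounds $L\le U$, the *truncation* of a matrix is obtained by moving every entry that violates a bound to that bound. Let $A$ be nonnegative, and let $M$ be the set of matrices $DAD^{-1}$ with $D$ positive and diagonal. The truncated scaling problem of Schneider [16] is:

*Find a member of $M$ whose truncation is balanced.*

By [16, Theorem 14], a solution exists whenever some balanced matrix with the pattern of $A$ lies between the bounds. The truncated matrix is unique. The member of $M$ is also unique if the entries lying strictly between their bounds connect all the indices.

In this paper we study the converse problem:

*Find all sets $M$ that have these three properties for every such choice of bounds.*

For one fixed choice of bounds the properties say almost nothing about $M$. When the bounds vary, they nearly determine it. For example, let $M$ be any set of $n\times n$ matrices with zero diagonal and positive off-diagonal entries, where $n\ge4$. We show that $M$ has the three properties if and only if
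$$M=\bigl\{\,(\psi_{ij}(d_i/d_j))_{i\ne j}\ \bigm|\ d_1,\dots,d_n>0\,\bigr\}\tag{1}$$
for some increasing bijections $\psi_{ij}$ of $(0,\infty)$. Thus the existence of the multipliers $d_i$ is a conclusion, and so is the existence of a separable convex function that the truncated matrix minimizes. For $n=3$ the characterization is false.

We treat the question for general constraints $Bx=b$. Theorem 4 characterizes the possible sets $M$ by a sign condition and a solvability condition. Theorems 12 and 15 decide when all of them have a form like (1). The first covers arbitrary sets and totally unimodular $B$. The second covers smooth sets and arbitrary $B$. We do not know whether smoothness can be dropped from the second.

The subsequent work on truncated scaling known to us concerns duality and algorithms [7, 17]. Table 1 lists the results closest to ours.

TABLE 1. RELATED RESULTS

| Source | Hypothesis | Conclusion |
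|---|---|---|
| Rockafellar [15], Schneider [16] | A convex objective is given | Existence with bounds |
| Müller, Hofbauer, and Regensburger [12, Corollary 15] | Monomial family with the sign vectors of $B$ | Existence and uniqueness without bounds |
| Balinski and Demange [3], Csiszár [6] | Axioms, including consistency or locality, for a rule on variable data | Form of the rule |
| Zaslavsky [18, Theorem 4.1] | Biased expansion of a 3-connected graph | It comes from a group |
| This paper | Existence and uniqueness for one set $M$ | Form of $M$, under the conditions above |

The existence part of Theorem 4 extends the cited corollary of [12] to nonlinear families and to bounds. Once Theorem 4 is known, the case of graphs in Theorem 12 is an ordered form of Zaslavsky's theorem, and our gluing construction in Section 4 is an analogue of his edge sums. Our proof of Theorem 12 is different and covers all totally unimodular matrices. Its first step is the classical solution of the generalized associativity equation [2].

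For general $B$ we pass to tangent spaces, as Ingleton [10] did for algebraic matroids. We then identify the remaining obstruction as a linear syzygy of the quadrics through the columns of $B$, and we apply a theorem of Green [9] and Ghezzi [8]. The use of Castelnuovo's lemma in web geometry goes back to Chern and Griffiths [5].

Section 2 states the problem, and Section 3 characterizes truncation families. Section 4 constructs families that are not scalings. Section 5 contains the two rigidity theorems, and Section 6 applies them to the classical scaling problems.

## 2. TRUNCATION FAMILIES

### 2.1. Problem Statement

Let $B$ be a real matrix of rank $r\ge1$ with columns $B_e$, $e\in E$. Let $W$ be its column space, $S$ its null space, and $T=S^\perp$ its row space. Thus $T$ consists of the vectors $(p(B_e))_{e\in E}$, where $p$ is a linear functional on $W$. A subset of $E$ is *independent*, a *basis*, or a *circuit* (a minimal dependent set) if its columns are. A subset *spans* $e$ if its columns span $B_e$. We write $J+e$ and $J-e$ for adding and removing an element, and $y_J$ for the restriction of a vector $y$ to $J$.

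Let $P=(0,\infty)^E$. A triple $(b,l,u)$ with $0\le l\le u\le+\infty$ is *admissible* if some $x\in P$ satisfies $Bx=b$ and $l\le x\le u$. The truncation $[y]$ of $y$ is given by
$$[y]_e=\min\{\max\{y_e,l_e\},u_e\}.$$

PROBLEM 1. Given a set $M\subseteq P$ and an admissible triple $(b,l,u)$, find $y\in M$ such that $B[y]=b$.

We call $M$ a *truncation family* if for every admissible triple:

- (F1) Problem 1 has a solution;
- (F2) all solutions have the same truncation $x$;
- (F3) the solution is unique if $\{e\mid l_e<x_e<u_e\}$ contains a basis.

A *reparametrization* is a map $g(y)=(g_e(y_e))_{e\in E}$ in which each $g_e$ is an increasing bijection between open intervals. We call $M$ a *scaling family* if $g(M)=T$ for some reparametrization $g:P\to\mathbb R^E$.

### 2.2. Sign Vectors and Matroids

We write $\operatorname{sgn}v$ for the vector of signs of $v$, and $\operatorname{sgn}T$ for $\{\operatorname{sgn}t\mid t\in T\}$. An *elementary vector* of a subspace is a nonzero vector of minimal support. The supports of the elementary vectors of $S$ are the circuits. A vector $s$ *conforms* to $v$ if $s_ev_e>0$ whenever $s_e\neq0$. We use two standard facts (see [14, Theorem 22.6] and [15, Chapter 10]).

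LEMMA 1.

(i) *Every vector of a subspace is a sum of elementary vectors of the subspace that conform to it.*

(ii) *If a sign vector $\sigma$ is not in $\operatorname{sgn}T$, then some elementary $s\in S$ satisfies $s_e\sigma_e\ge0$ for all $e$, with strict inequality for at least one $e$.*

For matroids we follow Oxley [11]. Let $N$ be the matroid of the columns of $B$. We say that $B$ is

- *connected* if any two elements of $E$ lie in a common circuit;
- *3-connected* if $r\ge3$ and the columns do not lie in the union of two proper subspaces $W_1,W_2$ of $W$ with $\dim W_1+\dim W_2\le r+1$;
- *projectively unique* if every subspace $T'$ with $\operatorname{sgn}T'=\operatorname{sgn}T$ equals $DT$ for some positive diagonal $D$.

The second condition means that $N$, after zero and repeated parallel columns are removed, is a 3-connected matroid of rank at least three.

### 2.3. Examples

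Let $B$ be the incidence matrix of a connected directed graph without loops. Then $T$ consists of the vectors $(p_i-p_j)$, and the scaling families are the sets (1), with $(i,j)$ ranging over the edges. The choice $g_e(v)=\ln(v/a_e)$ gives the matrices $DAD^{-1}$, and Problem 1 with $b=0$ is then the problem of [16]. The matrix $B$ is 3-connected if and only if the underlying simple graph is 3-connected, which we take to include having at least four vertices.

If $Bx$ lists the row and column sums of an $m\times n$ matrix, then $T$ consists of the vectors $(p_i+q_j)$. The same choice of $g$ gives the matrices $D_1AD_2$.

## 3. EXISTENCE AND UNIQUENESS

We call $M\subseteq P$ a *model* of $T$ if:

- (M1) $\operatorname{sgn}(y-z)\in\operatorname{sgn}T$ for all $y,z\in M$;
- (M2) for every basis $J$, the map $y\mapsto y_J$ sends $M$ onto $(0,\infty)^J$.

Every scaling family is a model. In this section we show that the models are precisely the truncation families.

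LEMMA 2. *Let $M$ be a model.*

(i) *Two members of $M$ that agree on a set also agree on every element it spans.*

(ii) *For every basis $J$, the map $y\mapsto y_J$ is a homeomorphism of $M$ onto $(0,\infty)^J$.*

*Proof.* A vector of $T$ that vanishes on a set vanishes on every element it spans. So (i) follows from (M1), and the map in (ii) is a bijection.

Let $e\notin J$, and let $s\in S$ be elementary with support $C\subseteq J+e$. By (i), $y_e$ is a function of $y_{C-e}$. Vary one coordinate $y_f$ with $f\in C-e$, fixing the rest of $y_J$. By (M1), $y_e$ varies strictly monotonically, in the direction given by the sign of $-s_f/s_e$. It takes every positive value, since $J-f+e$ is a basis. Hence $y_e$ is monotone and continuous in each variable separately, and therefore jointly continuous. ∎

LEMMA 3. *Let $M$ be a model, let $x^k\to x\in P$, and let $y^k\in M$ satisfy $\operatorname{sgn}(y^k-x^k)\in\operatorname{sgn}S$. Then a subsequence of $(y^k)$ converges to a point of $M$.*

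*Proof.* We may assume that $y^k\to\bar y\in[0,\infty]^E$. Put $\sigma_e=1$ if $\bar y_e=\infty$, put $\sigma_e=-1$ if $\bar y_e=0$, and put $\sigma_e=0$ otherwise.

Suppose that $\sigma\notin\operatorname{sgn}T$. Take $s$ as in Lemma 1(ii), with support $C$ and with $s_f\sigma_f>0$. Since $C-f$ is independent and $s_e\sigma_e\geq0$, (M2) gives $z\in M$ with $s_e(\bar y_e-z_e)>0$ for $e\in C-f$. The same inequality holds at $f$, whatever the value of $z_f$. Thus $s$ conforms to $y^k-z$ for large $k$. This contradicts (M1), because $s\perp T$.

Hence $\sigma=\operatorname{sgn}t$ for some $t\in T$. For large $k$, the vector $y^k-x^k$ has the sign of $t$ throughout the support of $t$, and therefore so does some vector of $S$. Orthogonality forces $t=0$. So $\bar y\in P$, and $\bar y\in M$ by Lemma 2(ii). ∎

THEOREM 4. *For any matrix $B$ and any set $M\subseteq P$, the following are equivalent:*

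(i) *$M$ is a truncation family;*

(ii) *$M$ is a model of $T$.*

*Proof.* (i) ⇒ (ii): We proceed in four steps.

*Step 1. For each basis $J$, the map $y\mapsto y_J$ is a bijection of $M$ onto $(0,\infty)^J$.* Given $w\in(0,\infty)^J$, choose $x\in P$ with $x_J=w$. Put $b=Bx$, put $l=0$ and $u=\infty$ on $J$, and put $l=u=x$ off $J$. The solutions of Problem 1 are exactly the $y\in M$ with $y_J=w$. Now apply (F1) and (F3).

*Step 2. For $y,z\in M$, no nonzero $s\in S$ conforms to $y-z$.* Otherwise, by Lemma 1(i), we may take $s$ elementary, with support $C$ and with $|s_e|\le|y_e-z_e|$. Choose $x\in P$ with $x_C=z_C$, and put
$$b=Bx,\qquad l=\min\{x,x+s\},\qquad u=\max\{x,x+s\}.$$
Then $[z]=x$ and $[y]=x+s$, contrary to (F2).

*Step 3. The member $y$ is a continuous function of $y_J$.* By Step 2, the closed cone of vectors conforming to $y-z$ meets $S$ only at $0$. There are finitely many such cones. So there is a constant $\kappa$ with
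$$\|y-z\|\le\kappa\|By-Bz\|\qquad\text{for all }y,z\in M.$$
Condition (F1) with $l=0$ and $u=\infty$ shows that $BM=BP$, which is open in $W$. Thus the composite $BP\to M\to(0,\infty)^J$ is a continuous bijection. By invariance of domain it is a homeomorphism, and the claim follows.

*Step 4. Condition (M1) holds.* Otherwise Lemma 1(ii) gives $y,z\in M$ and an elementary $s\in S$, with support $C$, such that $s_e(y_e-z_e)\ge0$ for all $e$, strictly for some $e=f$. Extend $C-f$ to a basis $J$, and take $y'\in M$ with $y'_J=y_J+\varepsilon s_J$. For small $\varepsilon>0$, Step 3 shows that $s$ conforms to $y'-z$. This contradicts Step 2.

(ii) ⇒ (i): Let $y$ and $z$ solve Problem 1, and take $t\in T$ with $\operatorname{sgn}t=\operatorname{sgn}(y-z)$. The terms of the sum $\langle t,[y]-[z]\rangle=0$ are nonnegative, so they all vanish. Since $y_e=z_e$ whenever $t_e=0$, we obtain $[y]=[z]$. This is (F2). If $l_e<x_e<u_e$, then $y_e=x_e=z_e$, so (F3) follows from Lemma 2.

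To prove (F1), take $x\in P$ with $Bx=b$ and $l\le x\le u$. For $0<\theta<1$ define
$$\Phi(y)=B\bigl((1-\theta)[y]+\theta y\bigr),\qquad y\in P.$$
Each coordinate of the vector in parentheses is strictly increasing in the corresponding coordinate of $y$. Hence
$$\Phi(y)=\Phi(z)\quad\Longrightarrow\quad\operatorname{sgn}(y-z)\in\operatorname{sgn}S.\tag{2}$$
By (2) and (M1), $\Phi$ is injective on $M$. By Lemma 2(ii) and invariance of domain, $\Phi(M)$ is open in $W$. The nonempty set $\{z\in P\mid\Phi(z)\in\Phi(M)\}$ is therefore open. It is closed in $P$ by (2) and Lemma 3, so it equals $P$.

In particular, some $y^\theta\in M$ satisfies $\Phi(y^\theta)=\Phi(x)=b$, and $\operatorname{sgn}(y^\theta-x)\in\operatorname{sgn}S$. Let $\theta\to0$. Lemma 3 gives a limit point $y\in M$, and $B[y]=b$. ∎

We call a truncation family *smooth* if, for every basis $J$, the member $y$ is a $C^\infty$ function of $y_J$.

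## 4. FAMILIES THAT ARE NOT SCALINGS

Conditions (M1) and (M2) are preserved by reparametrizations. In this section and the next we take logarithms and regard models as subsets of $\mathbb R^E$. We call a model *linearizable* if a reparametrization of $\mathbb R^E$ carries it onto $T$. The linearizable models correspond to the scaling families. If $0\in M$ and $g(M)=T$, we may assume that $g(0)=0$, by subtracting $g(0)\in T$.

By Lemma 2, a model is the product of its projections onto the connected components of $N$. It therefore suffices to consider connected $B$.

LEMMA 5. *Multiplying a column of $B$ by a nonzero number, or deleting one of two nonzero parallel columns, does not affect whether every model is linearizable. The same holds for smooth models.*

*Proof.* In the first case, multiply the corresponding coordinate by the same number. In the second, let $B_f=\lambda B_e$ with $\lambda\ne0$. In any model, $y_f=\lambda\varphi(y_e)$ for an increasing bijection $\varphi$. A linearization of the other coordinates extends by $g_f(y_f)=\lambda g_e(y_e)$. Conversely, a model on $E-f$ extends by $y_f=\lambda y_e$, and a linearization of the extension restricts to $E-f$. ∎

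These operations also preserve the three properties defined in Section 2.2. Lemma 5 shows that every model of rank one is linearizable. *For the rest of this section, $B$ is connected, has rank $r\ge2$, and has no parallel columns.* Every element then lies in a circuit, and every circuit has at least three elements.

We use Pexider's equation [1]: if monotone functions $h_1,h_2,h_3$ on $\mathbb R$ satisfy $h_1(v)+h_2(w)=h_3(v+w)$, then all three are affine.

LEMMA 6. *Let $T'$ be a subspace with $\operatorname{sgn}T'=\operatorname{sgn}T$, and let $g$ be a reparametrization of $\mathbb R^E$ with $g(T')=T$. Then every $g_e$ is affine.*

*Proof.* Assume that $g(0)=0$. The subspaces $T$ and $T'$ define the same circuits. Take distinct elements $e,f,k$ of a circuit $C$, and an elementary $s\in S$ with support $C$. Among the $t\in T'$ that vanish on the rest of $C$, the values $t_e,t_f$ are arbitrary, and $t_k$ is a linear combination of them with nonzero coefficients. The identity $s_eg_e(t_e)+s_fg_f(t_f)+s_kg_k(t_k)=0$ is then Pexider's equation. ∎

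LEMMA 7. *If every $r$ columns are independent and $|E|\ge r+2$, then $B$ is not projectively unique.*

*Proof.* The signs of the maximal minors determine $\operatorname{sgn}T$, and none of these minors vanishes. So all $r$-dimensional subspaces near $T$ have the same sign vectors. They form a manifold of dimension $r(|E|-r)>|E|-1$, whereas the subspaces $DT$ depend on $|E|-1$ parameters. ∎

THEOREM 8. *If $B$ is not projectively unique, or is not 3-connected, then some smooth model is not linearizable.*

*Proof.* Every subspace $T'$ with $\operatorname{sgn}T'=\operatorname{sgn}T$ is a smooth model. By Lemma 6, it is linearizable only if $T'=DT$. This settles the first case, and by Lemma 7 it also settles the case $r=2$, $|E|\ge4$.

If $r=2$ and $|E|=3$, we may assume that $T$ is given by $t_3=t_1+t_2$. Let $M$ be given by
$$y_3=F(y_1,y_2)=y_1+y_2+\tfrac14\sin y_1\sin2y_2.$$
Both partial derivatives of $F$ lie in $[\frac12,\frac32]$, so $M$ is a smooth model. Since $F(v,0)=F(0,v)=v$, a linearization with $g(0)=0$ would have $g_1=g_2=g_3$. Then $F$ would be symmetric, but $F(\frac\pi2,\frac\pi4)\ne F(\frac\pi4,\frac\pi2)$.

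Finally, let $r\ge3$, and suppose that $B$ is not 3-connected. Partition $E$ into sets $E_1,E_2$ whose spans $W_1,W_2$ are proper and have dimensions summing to at most $r+1$. Since $B$ is connected, $W_1\cap W_2$ is a line, and each $W_i$ has dimension at least two. Choose in each $E_i$ an element whose column is off this line. Let $C$ be a circuit through both elements, with elementary vector $s$, and put $C_i=C\cap E_i$. The vector
$$v_0=\sum_{e\in C_1}s_eB_e=-\sum_{e\in C_2}s_eB_e$$
is nonzero and spans the line. It follows that $|C_i|\ge2$.

Let $M$ consist of the vectors given by $y_e=p_i(B_e)$ for $e\in E_i$, where $p_i$ is a linear functional on $W_i$ and
$$p_2(v_0)=\sinh p_1(v_0).$$
For two members of $M$, the differences of the functionals $p_1$ and of the functionals $p_2$ have the same sign at $v_0$. After one difference is multiplied by a positive number, they agree at $v_0$ and define a functional on $W$. This proves (M1).

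Any basis $J$ contains a basis of one $W_i$, and its remaining columns together with $v_0$ form a basis of the other. So $y_J$ is arbitrary and determines $y$ smoothly. Thus $M$ is a smooth model.

The projection of $M$ onto $C$ is the hypersurface
$$\sinh\Bigl(\sum_{e\in C_1}s_ey_e\Bigr)+\sum_{e\in C_2}s_ey_e=0.$$
Suppose that $g(M)=T$ and $g(0)=0$, and put $h_e(v)=s_eg_e(v/s_e)$. Choose distinct $e,e'\in C_1$ and distinct $f,f'\in C_2$. Setting all but three coordinates on $C$ to zero gives
$$h_e(v)+h_{e'}(w)=-h_f(-\sinh(v+w)),$$
$$h_f(v)+h_{f'}(w)=-h_e(-\sinh^{-1}(v+w)).$$
The first equation makes $v\mapsto h_f(-\sinh v)$ affine, and the second makes $h_f$ affine. Since $h_f$ is not constant, this is impossible. ∎

## 5. RIGIDITY

### 5.1. Totally Unimodular Constraints

The matroid of a totally unimodular matrix is binary, and minors and duals of binary matroids are binary. We quote two results.

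- (Brylawski and Lucas [4].) Two real matrices of full row rank with the same binary matroid differ by row operations and multiplication of columns by nonzero numbers.
- (Tutte; see [11, Section 8.8].) A 3-connected binary matroid $N$ of rank at least three is either the matroid of a wheel or has an element $e$ such that $N\backslash e$ or $N/e$ is 3-connected.

LEMMA 9. *Let $N$ be binary and connected, let $|E|\ge3$, and let $e\in E$.*

(i) *If $N\backslash e$ is connected, then $\{t\in T\mid t_e=0\}$ is spanned by the elementary $t\in T$ for which $\{f\ne e\mid t_f=0\}$ spans $e$.*

(ii) *If $N/e$ is connected, then $\{s\in S\mid s_e=0\}$ is spanned by the elementary $s\in S$ whose support does not span $e$.*

*Proof.* (i): The stated vectors vanish at $e$. If they fail to span, then the corresponding functionals all vanish on some $v\in W$ that is not a multiple of $B_e$. Let $C$ be a circuit containing $e$. The span of $C-e$ is an intersection of hyperplanes spanned by columns, and each of these hyperplanes yields one of the stated vectors. So $v$ lies in the span of $C-e$.

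Replace $B_e$ by $B_e+\varepsilon v$ for a small $\varepsilon\ne0$. Independent sets remain independent and circuits remain dependent, so the matroid is unchanged. By [4], some automorphism of $W$ has every $B_f$ with $f\ne e$ as an eigenvector and sends $B_e$ to a multiple of $B_e+\varepsilon v$. These $B_f$ span $W$, and they lie in one eigenspace because $N\backslash e$ is connected. The automorphism is therefore scalar, a contradiction.

(ii): Apply (i) to a matrix with row space $S$, whose matroid is the dual of $N$. For $C\subseteq E-e$, the set $(E-e)\setminus C$ spans $e$ in the dual if and only if $C$ does not span $e$ in $N$. ∎

For a model $M$, put
$$M\backslash e=\{y_{E-e}\mid y\in M\},\qquad M/e=\{y_{E-e}\mid y\in M,\ y_e=0\}.$$
If $B_e\neq 0$, these are models of the subspaces $T\backslash e$ and $T/e$, whose matroids are $N\backslash e$ and $N/e$.

LEMMA 10. *Let $N$ be binary, let $|E|\ge3$, and let $N$, $N\backslash e$, and $N/e$ be connected. If $M\backslash e$ or $M/e$ is linearizable, then so is $M$.*

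*Proof.* In the first case we may assume that $M\backslash e=T\backslash e$. Since $E-e$ spans $e$, the members of $M$ are indexed by $t\in T$, with $y_f=t_f$ for $f\ne e$ and $y_e=F(t)$. By Lemma 2(i), $F(t)$ is unchanged when a vector of the kind described in Lemma 9(i) is added to $t$. Hence $F(t)=\varphi(t_e)$ for some function $\varphi$, which is onto by (M2).

Choose a circuit $C$ containing $e$, an element $f\in C-e$, and $t\in T$ with $t_e=1$ and $t=0$ on $C-e-f$. Any vector of $T$ with the signs of $t$ on $C-e$ is positive at $e$. Applying (M1) to the members indexed by two multiples of $t$ shows that $\varphi$ is strictly increasing. So $g_e=\varphi^{-1}$ completes the linearization.

In the second case we may assume that $M/e=T/e$. Let $s\in S$ be elementary, with a support $C$ that does not span $e$. Let $y\in M$ and $f\in C$. The set $C-f+e$ is independent, so some $z\in M$ has $z_e=0$ and agrees with $y$ on $C-f$, and hence on $C$. Therefore $\langle s,y\rangle=\langle s,z\rangle=0$.

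By Lemma 9(ii), $y$ is orthogonal to every $s\in S$ with $s_e=0$. This says that $M\backslash e\subseteq T\backslash e$. Equality follows from (M2), and the first case applies. ∎

LEMMA 11. *If $N$ is the matroid of the complete graph $K_4$, then every model is linearizable.*

*Proof.* We follow [2]. By [4] and Lemma 5, we may assume that $T$ consists of the vectors $t_{ij}=p_j-p_i$ for $1\le i<j\le4$. We may also assume that $0\in M$. On $M$ we have
$$y_{13}=F(y_{12},y_{23}),\qquad y_{24}=K(y_{23},y_{34}),\qquad y_{14}=G(y_{13},y_{34})=H(y_{12},y_{24}),$$
where each function is an increasing bijection in each variable. Consequently
$$G(F(\alpha,\beta),\gamma)=H(\alpha,K(\beta,\gamma)).\tag{3}$$
Reparametrize the coordinates $13$, $34$, $12$, $24$, and $23$ by the respective maps
$$G(\cdot,0),\quad G(0,\cdot),\quad H(\cdot,0),\quad H(0,\cdot),\quad G(F(0,\cdot),0)=H(0,K(\cdot,0)).$$
In the new coordinates,
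$$G(v,0)=G(0,v)=H(v,0)=H(0,v)=F(0,v)=K(v,0)=v.$$
Setting $\gamma=0$, then $\alpha=0$, and then $\beta=0$ in (3) gives $F=H$, $G=K$, and $G=H$.

By (3), this common operation is associative. It makes $\mathbb R$ an ordered group, which is Archimedean because its order is complete. By Hölder's theorem there is an increasing isomorphism onto a subgroup of $(\mathbb R,+)$. The subgroup is order isomorphic to $\mathbb R$, so it is all of $\mathbb R$. Applying the isomorphism to all six coordinates carries $M$ onto $T$. ∎

THEOREM 12. *Let $B$ be totally unimodular and connected, with rank $r\ge2$. Then the following are equivalent:*

(i) *every truncation family is a scaling family;*

(ii) *$B$ is 3-connected.*

*Proof.* (i) ⇒ (ii): This follows from Theorems 4 and 8 and Lemma 5.

(ii) ⇒ (i): We show by induction on $|E|$ that all models are linearizable whenever $B$ is 3-connected and $N$ is binary. By Lemma 5 we may assume that there are no parallel columns. Then $N$ is a 3-connected matroid, so $N\backslash e$ and $N/e$ are connected for every $e$.

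If $r=3$, then $N$ is a restriction of the Fano plane. The whole plane has no real representation, and any five of its points lie on two lines. So $N$ has six elements and is the matroid of $K_4$, and Lemma 11 applies.

Let $r\ge4$. If $N$ is a wheel, then contracting a rim edge gives a smaller wheel with a parallel edge. Otherwise, some $N\backslash e$ or $N/e$ is 3-connected. In each case the induction hypothesis applies to the minor, and Lemma 10 applies to $M$. ∎

### 5.2. Arbitrary Constraints

We now turn to general $B$. We quote the strong Castelnuovo lemma, proved by Green [9] for points in general position and by Ghezzi [8, Conjecture 1.1 and Theorem 1.3] in general.

THEOREM 13. *Let $V$ be a complex vector space of dimension $r\ge3$, and let $X$ be a finite set of distinct points spanning the projective space of $V$. Suppose that a nonzero homogeneous quadratic map $Q:V\to\bigwedge^3V$ vanishes on $X$ and satisfies $v\wedge Q(v)=0$ for all $v$. Then $X$ lies on a rational normal curve, or on the union of two projective subspaces whose dimensions are positive and sum to $r-1$.*

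In [8] the hypothesis is written as $a_{n-1}\ne0$, where $n=r-1$. By [8, Section 2], this means that $\bigwedge^{r-3}V^*\otimes I_2$ contains a nonzero element annihilated by the Koszul differential, where $I_2$ is the space of quadrics through $X$. Under the identification $\bigwedge^{r-3}V^*\cong\bigwedge^3V$, that differential is the exterior product with $v$, up to sign. This gives the form stated above.

LEMMA 14. *Let $B$ be 3-connected and projectively unique, with no zero or parallel columns. Let $\delta:W\to\bigwedge^2W$ be a linear map with $B_e\wedge\delta(B_e)=0$ for all $e$. Then there is $\eta\in W$, depending linearly on $\delta$, such that $\delta(v)=\eta\wedge v$ for all $v$.*

*Proof.* Put $Q(v)=v\wedge\delta(v)$. If $Q\ne0$, then Theorem 13 applies to its complexification and the columns of $B$. The second alternative is excluded by 3-connectivity. Under the first, every $r$ columns are independent. Also $|E|\ge r+2$, since otherwise $E$ splits into two columns and at most $r-1$ others, contrary to 3-connectivity. Now Lemma 7 contradicts projective uniqueness. Hence $Q=0$.

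Let $v_1,\dots,v_r$ be a basis of $W$. Since $Q(v_i)=0$, we can write $\delta(v_i)=\sum_{k\ne i}a_{ik}\,v_k\wedge v_i$. The equation $Q(v_i+v_j)=0$ gives $a_{ik}=a_{jk}$ for distinct $i,j,k$. Call this common value $a_k$, and take $\eta=\sum_ka_kv_k$. ∎

THEOREM 15. *Let $B$ be a connected real matrix of rank $r\ge2$. Then the following are equivalent:*

(i) *every smooth truncation family is a scaling family;*

(ii) *$B$ is 3-connected and projectively unique.*

*Proof.* By Lemma 5 we may assume that there are no parallel columns.

(i) ⇒ (ii): This follows from Theorems 4 and 8.

(ii) ⇒ (i): Let $M\subseteq\mathbb R^E$ be a smooth model. Each basis $J$ gives a global chart $y_J:M\to\mathbb R^J$. Let $T_y\subseteq\mathbb R^E$ be the tangent space at $y$.

*Step 1. There are smooth positive functions $w_e$ on $M$ with $T_y=\operatorname{diag}(w(y))\,T$.* The differentials $dy_e$ are independent on every basis, and by Lemma 2(i) they are dependent on every circuit. So $T_y$ and $T$ have the same matroid. The elementary vectors of either space are its nonzero vectors that vanish on $J-e$, for some basis $J$ and some $e\in J$.

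Fix $J$ and $e$, and let $t\in T$ and $\tau\in T_y$ be these vectors, normalized by $t_e=\tau_e=1$. Thus $\tau=\partial y/\partial y_e$ in the chart $J$. By (M1), $\tau_ft_f\ge0$ for all $f$. The two vectors have the same support, so $\operatorname{sgn}\tau=\operatorname{sgn}t$. Lemma 1(i) now gives $\operatorname{sgn}T_y=\operatorname{sgn}T$, and projective uniqueness supplies $w(y)$.

For $f$ in the support of $t$, the ratio $w_f/w_e=\tau_f/t_f$ is smooth. Since the dual of $N$ is connected, any two elements lie in such a support. Normalizing one $w_e$ to be $1$ therefore makes all of them smooth.

*Step 2. The forms $dy_e/w_e$ have a common integrating factor.* By Step 1, these forms satisfy at each point exactly the linear relations satisfied by the columns $B_e$. So there are smooth 1-forms $\omega(v)$, linear in $v\in W$, with $\omega(B_e)=dy_e/w_e$. At each point $y$, the map $\omega$ identifies $W$ with the cotangent space. Under this identification, $v\mapsto d\omega(v)$ becomes a linear map $\delta_y:W\to\bigwedge^2W$.

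Since $d\omega(B_e)=-d\ln w_e\wedge\omega(B_e)$, we have $B_e\wedge\delta_y(B_e)=0$. Lemma 14 gives a smooth 1-form $\eta$ such that
$$d\omega(v)=\eta\wedge\omega(v)\qquad\text{for all }v\in W.\tag{4}$$
Differentiating (4) gives $d\eta\wedge\omega(v)=0$ for all $v$. As $r\ge3$, this forces $d\eta=0$. Since $M$ is diffeomorphic to $\mathbb R^r$, we have $\eta=dh$ for some function $h$. By (4), every form $\exp(-h)\,dy_e/w_e$ is closed.

*Step 3. The model is linearizable.* In a chart containing $y_e$, closedness says that $\exp(-h)/w_e$ depends on $y_e$ alone. Write it as $g_e'(y_e)$. Fix $z\in M$, and choose the primitives so that $g_e(z_e)=0$. Each $g_e$ is strictly increasing. For $s\in S$, the function $\sum_es_eg_e(y_e)$ has zero differential on $M$ and vanishes at $z$. Hence $g(M)\subseteq T$.

It remains to show that each $g_e$ is onto. Take distinct elements $e,f,k$ of a circuit with elementary vector $s$. Put $I_e=s_eg_e(\mathbb R)$, and define the open intervals $I_f$ and $I_k$ likewise. Fix the other coordinates of the circuit at their values in $z$. Any two of $y_e,y_f,y_k$ are still arbitrary, so
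$$I_e+I_f\subseteq-I_k,\qquad I_k+I_f\subseteq-I_e.$$
Therefore $I_e+(I_f-I_f)\subseteq I_e$. Since $I_f-I_f$ is a neighborhood of $0$, we get $I_e=\mathbb R$. Thus $g$ is a reparametrization of $\mathbb R^E$, and $g(M)=T$ by (M2). ∎

## 6. RELATIONSHIP TO THE CLASSICAL SCALING PROBLEMS

We return to positive coordinates. In the problem of [16] the right-hand side is always zero. For symmetric patterns this restriction loses nothing.

COROLLARY 16. *Let $B$ be the incidence matrix of a directed graph on $n\ge3$ vertices, without loops or repeated edges, in which the reverse of every edge is an edge. Suppose that the underlying simple graph is 2-connected. Then the following are equivalent:*

(i) *every set $M\subseteq P$ satisfying (F1)–(F3) for all admissible triples with $b=0$ has the form (1);*

(ii) *the underlying simple graph is 3-connected.*

*Proof.* By Theorems 4 and 12, it suffices to show that every such $M$ is a model. We check that Steps 1–3 in the proof of Theorem 4 can be carried out with $b=0$. Step 4 needs no change.

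Steps 1 and 2 require a balanced $x\in P$ with prescribed values on a basis or a circuit. For a spanning tree, or a cycle of length at least three, take $x$ symmetric. For a pair of opposite edges, take $x$ symmetric with the smaller prescribed value on that pair. Then add the difference around a longer directed cycle through the edge with the larger value.

For Step 3, first suppose that neither $e$ nor its reverse is in $J$. Let $F\supseteq J+e$ contain exactly one edge of each opposite pair, and let $B_F$ be the corresponding submatrix. Given $w\in(0,\infty)^F$, leave the edges of $F$ unbounded and fix their reverses at $w$. By (F1), some $y\in M$ has $B_Fy_F=B_Fw$. The argument of Step 3 now applies to $B_F$ and the projection of $M$ onto $F$. So $y_e$ is continuous in $y_J$.

If the reverse $e'$ of $e$ is in $J$, choose a basis $J'=J-e'+f$ with $f\ne e,e'$. By the previous case, $y_{J'}$ is continuous in $y_J$, and $y_e$ is continuous in $y_{J'}$. ∎

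The complete graph gives the statement in the introduction. For equivalence scaling, homogeneity reduces the arbitrary functions to finitely many parameters.

COROLLARY 17. *Let $m,n\ge3$, and let $M$ be a truncation family of positive $m\times n$ matrices for prescribed row and column sums. Then $M$ is a scaling family. If $M$ is also closed under multiplication by positive numbers, then there are positive constants $a_{ij},\alpha_i,\beta_j$ such that $M$ consists of the matrices*
$$y_{ij}=a_{ij}\exp\frac{p_i+q_j}{\alpha_i+\beta_j},\qquad p\in\mathbb R^m,\ q\in\mathbb R^n.$$

*Proof.* The graph $K_{m,n}$ is 3-connected, so Theorem 12 gives $g(M)=T$. For $\lambda>0$, the map $t\mapsto g(\lambda g^{-1}(t))$ carries $T$ onto itself. Its coordinates are affine by Lemma 6. For $\lambda\ne1$ they have no fixed points, so they are translations. Thus $g_e(\lambda v)=g_e(v)+k_e(\lambda)$ with $k(\lambda)\in T$.

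By Pexider's equation, $g_e(v)=\gamma_e\ln(v/a_e)$, where $\gamma$ is a positive vector in $T$. So $\gamma_{ij}=\alpha_i+\beta_j$. Shifting a constant between $\alpha$ and $\beta$ makes both positive. ∎

The row sums of a symmetric matrix are not totally unimodular constraints, but Theorem 15 covers them.

COROLLARY 18. *Let $n\ge4$. Every smooth truncation family of positive symmetric $n\times n$ matrices for prescribed row sums has the form $\{(\psi_{ij}(d_id_j))\mid d>0\}$, where the $\psi_{ij}=\psi_{ji}$ are increasing bijections of $(0,\infty)$.*

*Proof.* Here $E$ is the complete graph with a loop at each vertex, and $T$ is given by $t_{ij}=t_{ii}+t_{jj}$ for $i\ne j$. In any partition of $E$ into two parts, one part connects all the vertices. If that part does not span $W$, it contains no loop, and then the other part spans $W$. So $B$ is 3-connected.

A subspace $T'$ with $\operatorname{sgn}T'=\operatorname{sgn}T$ is given by $t_{ij}=\alpha_{ij}t_{ii}+\alpha_{ji}t_{jj}$ with positive coefficients. Since 4-cycles are dependent, the numbers $c_{ij}=\ln(\alpha_{ij}/\alpha_{ji})$ sum to zero around each 4-cycle. Adding the equations for the cycles $ijkl$, $jkil$, and $kijl$ gives $c_{ij}+c_{jk}+c_{ki}=0$. Hence $\alpha_{ij}/\alpha_{ji}=\kappa_i/\kappa_j$ for some positive $\kappa_i$. So $t_{ij}$ is a positive multiple of $\kappa_it_{ii}+\kappa_jt_{jj}$, and $T'=DT$. Theorem 15 applies. ∎

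Finally, existence and uniqueness are derived in [16] from entropy minimization. Our results give an implication in the opposite direction.

COROLLARY 19. *Let $B$ be 3-connected with no zero column, and let $M$ be a truncation family. Suppose that $B$ is totally unimodular, or that $B$ is projectively unique and $M$ is smooth. Then there is a separable strictly convex function $f$ on $P$ such that, for every admissible triple, the truncated solution of Problem 1 minimizes $f$ over $\{x\in P\mid Bx=b,\ l\le x\le u\}$.*

*Proof.* By Theorem 12 or Theorem 15, $g(M)=T$ for some reparametrization $g$. Put
$$f(x)=\sum_{e\in E}\int_1^{x_e}g_e(v)\,dv.$$
Let $y$ solve Problem 1, let $x=[y]$, and let $x'$ be feasible. If $x_e>y_e$ then $x_e=l_e$, and if $x_e<y_e$ then $x_e=u_e$. Since $g(y)\in T$, it follows that
$$\langle\nabla f(x),x'-x\rangle=\langle g(x)-g(y),x'-x\rangle\ge0.$$
Hence $x$ is the minimizer. ∎

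For $g_e(v)=\ln(v/a_e)$, this function is, up to an additive constant, the entropy function of [16].
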